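\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\TV}{d_{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Valid resampling is conditioning: a dimension-free converse with application to conditional independence testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Resampling conditionally on a sufficient statistic gives p-values which are valid for every test statistic. We prove the converse for an arbitrary null hypothesis. If a scheme producing independent resamples is valid for every, possibly randomised, statistic at a single level $k/(B+1)\le 1/2$ with $k\ge2$, then it samples from the conditional law given a sufficient statistic. The main result is that this characterisation is stable. On a finite sample space, a scheme whose type I error exceeds the nominal level by a factor at most $1+\delta$ behaves, up to an error polynomial in $\delta$, as conditioning on an approximately sufficient statistic. The bound does not depend on the sample space, the model, the level or the number $B$ of resamples. For conditional independence of discrete variables we obtain a list of all valid schemes, and show that Conditional Permutation is the most powerful of them. A nearly valid scheme must nearly preserve the margins of all strata simultaneously, however many strata there are and however sparse they are. We also confirm the conjecture of {\L}az\k{e}cka, Ko{\l}odziejek and Mielniczuk that two bootstrap schemes for this problem do not give valid p-values.
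\end{abstract}

\section{Introduction}
Algorithms which select predictors or learn a graph from discrete data repeatedly test the hypothesis of conditional independence (CI), $X\indep Y\mid Z$. The tables involved are often sparse, and the reference distribution is then produced by resampling \cite{TB}. {\L}az\k{e}cka, Ko{\l}odziejek and Mielniczuk \cite{LKM} discuss four ways of doing this. Conditional Permutation (CP) shuffles $X$ within the strata of $Z$. Conditional Randomisation (CR) redraws $X$ from a known law $P_{X|Z}$ \cite{Candes}. Two bootstrap schemes sample from estimated laws. For fixed alphabets all four lead to the same $\chi^2$ limit of the empirical Conditional Mutual Information ($CMI$). The first two have a much stronger property: their p-values are valid for \emph{every} statistic. It is conjectured in \cite{LKM} that the bootstrap schemes lack it.

The same paper shows that CP resamples vary less than CR resamples, and reports that CP is less powerful on sparse tables. There is thus a wider question behind the conjecture. Can some scheme which does not know $P_{X|Z}$ resample more freely than CP and remain valid, at least approximately?

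The question makes sense for any null hypothesis. The standard route to validity for every statistic is exchangeability of the data and the resamples \cite{Dwass,BC}, obtained by conditioning on a sufficient statistic (see e.g.\ \cite{HJ}). Barber and Janson \cite{BJ} showed that approximate sufficiency is enough for approximate validity. Guarantees without joint exchangeability are studied in \cite{BR}. Less is known about necessity. If a boundedly complete sufficient statistic exists, similar tests are conditional tests \cite{LSt,LSch}, but this argument needs completeness and exact equalities. Failures of particular schemes are known, for instance of plug-in p-values \cite{RVV} and of CR with a misspecified law \cite{Berrett}. In simulation-based calibration, uniformity of ranks for all test quantities identifies a conditional law \cite{Modrak}. There the conditioning variable is given, and the test quantities may depend on it. In our problem its existence has to be proved.

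Our contributions are the following: (i) in any model, validity at one level forces a scheme to be conditioning on a sufficient statistic (Theorem \ref{exact}); (ii) approximate validity forces approximate conditioning on an approximately sufficient statistic, with absolute constants (Theorem \ref{main}, the main result); (iii) for CI, we describe all valid schemes, prove optimality of CP, and bound the freedom of nearly valid schemes uniformly in the sample size and the alphabets (Theorems \ref{ci} and \ref{margins}); (iv) we prove the conjecture of \cite{LKM}, also for the $CMI$ statistic itself (Proposition \ref{boot}). Result (ii) is proved for finite sample spaces and for resamples which are independent given the data. We have not tried to optimise its exponent.

The proof starts by showing that validity makes the resampling operator nearly idempotent. Markov projections are conditional expectations \cite{Bahadur,Douglas}, and nearly idempotent channels are studied in \cite{Kitaev}, under a much stronger norm than the one available here. We use Grothendieck's inequality to pass to the operator norm, and then split the sample space into expanders. The greedy procedure in that step is adapted from Kun's work on graphs of bounded degree \cite{Kun}. Finally we show that the partition built for a mixture of null laws is nearly sufficient for its components, even though each of them may be nearly singular with respect to the mixture.

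\section{Preliminaries}
The whole sample is denoted by $\omega$. It takes values in a standard Borel space $\Omega$, and the null hypothesis is a family $\mathcal P$ of laws on $\Omega$. A \emph{resampling scheme} is a Markov kernel $R$ on $\Omega$. Given $\omega$, the resamples $\omega^*,\omega_1^*,\ldots,\omega_B^*$ are independent with law $R(\omega,\cdot)$. We write $Rf(\omega)=\int f(x)R(\omega,dx)$, and $PR$ for the law of $\omega^*$ when $\omega\sim P$. The symbols $P$ and $\E_P$ also refer to the resampling.

A \emph{test statistic} is a real measurable function $T(\omega,u)$, $u\in[0,1]$. The second argument allows for internal randomness, such as tie-breaking. With independent uniform variables $U_0,\ldots,U_B$ put $T_0=T(\omega,U_0)$ and $T_b=T(\omega_b^*,U_b)$. The resampling p-value and its limit as $B\to\infty$ are
\[
\pi_B=\frac{1+\sum_{b=1}^B\I(T_0\le T_b)}{1+B},\qquad \pi=P(T_1\ge T_0\mid\omega,U_0).
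\]
Unless stated otherwise we fix one level
\begin{equation}\label{level}
\alpha=k/(B+1),\qquad 2\le k\le (B+1)/2,
\end{equation}
with $k$ an integer. The choice of $B=50$ and nominal level $0.05$ in \cite{LKM} corresponds to $k=2$. Let $V\sim\mathrm{Beta}(k,B+1-k)$ be independent of everything else, so that $\E V=\alpha$. Given $(\omega,U_0)$, the sum in $\pi_B$ is binomial with parameters $B$ and $\pi$. Hence
\begin{equation}\label{beta}
P(\pi_B\le\alpha)=P(\pi<V).
\end{equation}
The \emph{excess} of the scheme at $P$ is
\[
e(P)=\sup_T P(\pi_B\le\alpha)/\alpha-1 .
\]
It is convex in $P$, and $T=u$ shows that $e(P)\ge0$. The scheme is \emph{valid} if $e(P)=0$ for all $P\in\mathcal P$.

\begin{remark}\label{derand}
Randomised statistics matter only for schemes which repeat themselves. Let $\Omega$ be finite, let $e_0(P)$ be the excess over statistics not depending on $u$, and let $\kappa(P)$ be the probability that two of $\omega,\omega_1^*,\ldots,\omega_B^*$ coincide. Then
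\[
e(P)\le e_0(P)+\kappa(P)/\alpha .
\]
Indeed, attach independent uniform variables $U(x)$ to the points $x\in\Omega$. Every realisation of $x\mapsto T(x,U(x))$ is a non-randomised statistic. If there is no coincidence, then $U(\omega),U(\omega_1^*),\ldots,U(\omega_B^*)$ are independent and uniform.
\end{remark}

We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$. In particular, $c$ does not depend on $\Omega$, $\mathcal P$, $R$, $B$ or $k$. Total variation distance is denoted by $\TV$.

\section{Resampling scenarios with valid p-values}
For bounded measurable functions $a,b$ define
\[
D_P(b,a)=\E_P[(b-Rb)\,Ra]=\E_P[b(\omega)a(\omega_2^*)]-\E_P[b(\omega_1^*)a(\omega_2^*)],
\]
and let $\norm{D_P}$ be the supremum of $|D_P(b,a)|$ over $|a|,|b|\le1$. The necessity parts of Theorems \ref{exact} and \ref{main} use validity only through the next lemma, which is proved in the Appendix.

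\begin{lemma}\label{second}
For every scheme and every law $P$ we have $\norm{D_P}\lesssim e(P)^{1/2}$.
\end{lemma}

Taking $a=1$ we see that
\begin{equation}\label{stat}
2\TV(P,PR)\le\norm{D_P}.
\end{equation}

\subsection{Exact validity}
\begin{theorem}\label{exact}
A scheme $R$ is valid if and only if there is a statistic $S$ such that, for every $P\in\mathcal P$, $R(\omega,\cdot)$ is a version of the conditional law $P(\cdot\mid S)$. One can take $S(\omega)=R(\omega,\cdot)$, and this statistic is then sufficient for $\mathcal P$.
\end{theorem}
\begin{proof}
If $R$ is such a conditional law, then $T_0,\ldots,T_B$ are exchangeable and the scheme is valid.

Conversely, let $e(P)=0$. By Lemma \ref{second} the pairs $(\omega,\omega_2^*)$ and $(\omega_1^*,\omega_2^*)$ have the same law. Thus $(\omega,\omega^*)$ is exchangeable. For $g=Ra$ we get
\[
\E_P\big(g(\omega^*)-g(\omega)\big)^2=2\E_P[(g-Rg)g]=2D_P(g,a)=0 .
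\]
Let $a$ run over the indicators of a countable generating algebra. It follows that $S(\omega)=R(\omega,\cdot)$ satisfies $S(\omega^*)=S(\omega)$ a.s. For bounded $f$ and $h$ we then have
\[
\E_P[f(\omega)h(S(\omega))]=\E_P[f(\omega^*)h(S(\omega^*))]=\E_P[Rf(\omega)\,h(S(\omega))].
\]
As $Rf$ is a function of $S$, it equals $\E_P(f\mid S)$.
\end{proof}

\begin{remark}
The restriction $k\ge2$ is needed. Let $\mathcal P=\{P\}$ with $P$ non-degenerate, and let $R(\omega,\cdot)=(\delta_\omega+P)/2$, which is not a conditional law. Suppose that $j$ of the resamples are drawn from $\delta_\omega$. By Jensen's inequality, the maximum of the $j+1$ statistics sharing $\omega$ is stochastically smaller than the maximum of $j+1$ independent ones. So it exceeds all the others with probability at most $(j+1)/(B+1)$. By symmetry, $P(\pi_B\le 1/(B+1))\le1/(B+1)$.
\end{remark}

Some schemes, such as the parallel method of \cite{BC}, first draw a random probability measure $\Theta$ depending on $\omega$, and then sample independently from $\Theta$. For them too, validity is equivalent to exchangeability. The proof of the non-trivial implication is in the Appendix.

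\begin{proposition}\label{hidden}
If such a scheme satisfies $P(\pi_B\le\alpha)\le\alpha$ for all $T$, all $B$ and all $\alpha\in(0,1)$, then the conditional law of $\omega$ given $\Theta$ is $\Theta$.
\end{proposition}

\subsection{Approximate validity}
From now on $\Omega$ is finite, of arbitrary size. The level sets of a statistic $S$ are called its classes. A \emph{conditional scheme} is a pair $(S,R_0)$ in which $R_0(\omega,\cdot)$ depends only on $S(\omega)$ and is concentrated on the class of $\omega$. We compare $R$ with it by means of
\begin{equation}\label{Delta}
\Delta(P)=\TV(P,PR_0)+P\big(S(\omega^*)\ne S(\omega)\big)+\sup_{|f|\le1}\E_P|Rf-R_0f| ,
\end{equation}
where $\omega^*$ is drawn by $R$. The first term equals $\E_P\,\TV(P(\cdot\mid S),R_0(\omega,\cdot))$, so it measures how far $S$ is from being sufficient. The second is small when $R$ preserves $S$. The third is small when no bounded function distinguishes $R$ from $R_0$.

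\begin{theorem}[Approximate validity is approximate conditioning]\label{main}
\ 
\begin{enumerate}
\item[(i)] Let $W$ be a prior distribution on laws on $\Omega$ with $\int e(P)\,W(dP)\le\delta$, and let $\mu=\int P\,W(dP)$. There is a statistic $S$ such that, for $R_0=\mu(\cdot\mid S)$,
\[
\int\Delta(P)\,W(dP)\lesssim\delta^{1/108}.
\]
\item[(ii)] Let $\delta>0$ and $e(P)\le\delta$ for all $P\in\mathcal P$. One can choose a conditional scheme at random, independently of the data and of $P$, so that
\[
\sup_{P\in\mathcal P}\E\,\Delta(P)\lesssim\delta^{1/108}.
\]
\item[(iii)] Conversely, $e(P)\lesssim\Delta(P)^{1/4}/\alpha$ for every conditional scheme and every $P$. Moreover, suppose that $T(x,U_0)$ has no atoms for any $x$, and let $\pi_S$ be the exact p-value of $T$ under $P(\cdot\mid S)$. Then $\E_P|\pi-\pi_S|\lesssim\Delta(P)^{1/2}$.
\end{enumerate}
\end{theorem}

Consider any sequence of testing problems, with $\alpha$ bounded away from zero. By (ii) and (iii), a sequence of schemes is asymptotically valid, uniformly over statistics and null laws, if and only if it is asymptotically equivalent to conditioning on a (randomly chosen) asymptotically sufficient statistic. No relation between the dimension and the sample size is required.

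The theorem rests on two lemmas. Their proofs, and the proof of (iii), are given in the Appendix. Inner products and norms of functions are those of $L^2(\mu)$.

\begin{lemma}\label{cells}
Let $\eps>0$ and $\norm{D_\mu}\le\eps^9$. There are a statistic $S$ and a set $H\subset\Omega$ such that, with $\Pi=\E_\mu(\cdot\mid S)$ and
\[
r(P)=1-P\big(\omega\in H,\ \omega^*\in H,\ S(\omega^*)=S(\omega)\big),
\]
the following hold:
\begin{enumerate}
\item[(a)] $r(\mu)\lesssim\eps$;
\item[(b)] $|\ip{g}{(R-\Pi)f}|\lesssim\eps\norm f\norm g$ for all $f,g$ vanishing outside $H$;
\item[(c)] if $P\ll\mu$ and $dP/d\mu$ is a function of $S$, then $\sup_{|f|\le1}\E_P|Rf-\Pi f|\lesssim\eps+r(P)$.
\end{enumerate}
\end{lemma}

The error in (b) is relative, so the bound is informative also for functions supported on sets of very small $\mu$-measure. This is what allows us to pass from a mixture to its components.

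\begin{lemma}\label{suff}
In the setting of Lemma \ref{cells} let $R_0=\mu(\cdot\mid S)$. If $P\ll\mu$ and $\norm{D_P}\le\eps_1^9$ with $\eps_1>0$, then
\[
\TV(P,PR_0)\lesssim\big(\eps+\eps_1+r(P)\big)^{1/6}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main} (i) and (ii)]
(i) We may assume $\delta>0$, because $\Omega$ has finitely many partitions. By convexity $e(\mu)\le\delta$. Lemma \ref{second} lets us apply Lemma \ref{cells} to $\mu$ with $\eps\lesssim\delta^{1/18}$. For $W$-almost every $P$ we have $P\ll\mu$, and Lemma \ref{suff} applies with $\eps_1$ equal to an absolute multiple of $(e(P)+\delta)^{1/18}$. Put $\beta(P)=\eps+\eps_1+r(P)$.

The density of $PR_0$ with respect to $\mu$ is a function of $S$, and $r(PR_0)\le r(P)+\TV(P,PR_0)$. Applying (c) to $PR_0$ and returning to $P$ we obtain
\[
\sup_{|f|\le1}\E_P|Rf-R_0f|\lesssim\eps+r(P)+\TV(P,PR_0).
\]
The second term of \eqref{Delta} is at most $r(P)$, and $\Delta\le4$. Thus $\Delta(P)\lesssim\beta(P)^{1/6}$. Since $r$ is affine, $\int r(P)W(dP)=r(\mu)\lesssim\eps$. Jensen's inequality gives first $\int\beta\,dW\lesssim\delta^{1/18}$, and then the claim.

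(ii) For each conditional scheme, $\Delta$ is $5$-Lipschitz in $P$ with respect to $\TV$. We may therefore replace $\mathcal P$ by a finite $\delta^{1/108}$-net of it. Consider the game in which one player picks $P$ from the net, and the other picks a conditional scheme and pays $\Delta(P)$. By (i), the second player has a reply of cost $\lesssim\delta^{1/108}$ to every mixed strategy of the first. The minimax theorem provides the required random choice.
\end{proof}

The following consequence does not mention $S$ and is convenient in applications. It says that a nearly valid scheme nearly preserves every posterior distribution on the null hypothesis.

\begin{corollary}\label{post}
Under the assumptions of Theorem \ref{main} (i), let $W_\omega$ be the posterior law of $P$ given $\omega$, defined arbitrarily when $\mu(\omega)=0$. Then $\E_\mu\TV(W_\omega,W_{\omega^*})\lesssim\delta^{1/108}$.
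\end{corollary}
\begin{proof}
Let $\bar W_\omega$ be the posterior given $S(\omega)$. By Bayes' formula, $W(dP)P(\omega)=\mu(\omega)W_\omega(dP)$ and $W(dP)\,PR_0(\omega)=\mu(\omega)\bar W_\omega(dP)$. Therefore
\[
\E_\mu\TV(W_\omega,\bar W_\omega)=\int\TV(P,PR_0)\,W(dP)\lesssim\delta^{1/108}.
\]
By \eqref{stat} and Lemma \ref{second}, the same bound holds with $\omega^*$ in place of $\omega$. Finally $\bar W_{\omega^*}=\bar W_\omega$ unless $S(\omega^*)\ne S(\omega)$, an event of probability $\lesssim\delta^{1/108}$.
\end{proof}

\begin{remark}
Approximate validity does not imply approximate exchangeability in total variation, which is the sufficient condition used in \cite{BJ}. Let $P$ be uniform on the vertices of a $d$-regular, non-bipartite, triangle-free Ramanujan graph \cite{LPS}, and let $R$ pick a random neighbour. For constant $S$ and $R_0=P$ we have $\Delta(P)\le2/\sqrt d$, so the scheme is nearly valid for large $d$. Yet $\omega$ and $\omega_2^*$ are always adjacent, while $\omega_1^*$ and $\omega_2^*$ never are. This is the reason why the supremum in \eqref{Delta} stands outside the expectation.
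\end{remark}

\section{Application to conditional independence testing}
Let $X,Y,Z$ take $I\ge2$, $J\ge2$ and $K$ values, and let $\omega=(X_i,Y_i,Z_i)_{i=1}^n$. The family $\mathcal P_{ci}$ consists of the laws of i.i.d.\ samples from positive probability mass functions of the form $p(x|z)p(y|z)p(z)$. The counts $n(x,z)$ and $n(y,z)$ are called the margins of the sample. Those of a resample are marked by a star. Two samples have equal margins exactly when they differ by a permutation of the $X$ values within strata and a reordering of the observations.

\subsection{Conditional Permutation scenario}
\begin{theorem}\label{ci}
(i) A scheme is valid for $\mathcal P_{ci}$ if and only if there is a partition of $\Omega$ such that the margins are constant on each class and $R(\omega,\cdot)$ is uniform on the class of $\omega$.

(ii) Let $q$ be any alternative law of $(X,Y,Z)$. No valid scheme, used with any statistic, has greater power against $q$ than CP with the same $B$ and $\alpha$ and the statistic $\prod_iq(X_i,Y_i,Z_i)$, ties being broken at random.
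\end{theorem}
\begin{proof}
(i) Let $R$ be valid. The uniform law on $\Omega$ belongs to $\mathcal P_{ci}$, so by Theorem \ref{exact} the law $R(\omega,\cdot)$ is uniform on a class of $S$. Every $P\in\mathcal P_{ci}$ has the same conditional laws. Thus the likelihood $\prod p(x,z)^{n(x,z)}\prod p(y|z)^{n(y,z)}$ is constant on each class for every $p$, which forces the margins to be constant there. The converse follows from Theorem \ref{exact}.

(ii) By \eqref{beta} it suffices to compare the tests $\{\pi<v\}$ for each fixed $v$. For a valid scheme, (i) shows that such a test has null probability at most $v$ given the margins. The contingency table of a CP resample has the null conditional law of the table given its margins \cite[Theorem 2(i)]{LKM}. The stated statistic depends only on the table, and is proportional to the conditional likelihood ratio. So for CP the test $\{\pi<v\}$ is the Neyman--Pearson test of size $v$ given the margins.
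\end{proof}

The next result shows that a small tolerance in the level gives almost no additional freedom.

\begin{theorem}\label{margins}
Let $W$ be a prior on $\mathcal P_{ci}$ under which $(p(x,z))_{x,z}$ is Dirichlet with parameters $a(x,z)>0$ and is independent of $(p(y|z))_{y,z}$. If $\int e\,dW\le\delta$, then for all $n,I,J,K$ the quantity
\[
Q=\sum_{x,z}\frac{(n^*(x,z)-n(x,z))^2}{a(x,z)+\max\{n(x,z),n^*(x,z)\}}
\]
satisfies $\E_\mu\min(1,Q)\lesssim\delta^{1/108}$. The same holds with the roles of $X$ and $Y$ interchanged.
\end{theorem}
\begin{proof}
The posterior of $(p(x,z))$ is Dirichlet with parameters $s=a+n(\cdot,\cdot)$ given $\omega$, and $t=a+n^*(\cdot,\cdot)$ given $\omega^*$. These vectors have equal sums. Since $(\log\Gamma)''(u)\ge1/u$, the Hellinger affinity of the two posteriors is
\[
\prod_{x,z}\frac{\Gamma\big((s(x,z)+t(x,z))/2\big)}{\sqrt{\Gamma(s(x,z))\Gamma(t(x,z))}}\le e^{-Q/8}.
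\]
Hence $\TV(W_\omega,W_{\omega^*})\ge1-e^{-Q/8}$, and Corollary \ref{post} applies.
\end{proof}

The sum $Q$ is not divided by the number of its terms. For $a\equiv1$, a change of any margin with $n(x,z)\le m$ gives $Q\ge1/(m+2)$. So the probability that the scheme changes \emph{even one} such margin is $\lesssim(m+2)\delta^{1/108}$, whatever the number of strata.

\begin{remark}
CR is often justified by the availability of $N$ unlabelled observations of $(X,Z)$. Let the scheme depend on them in any way, and consider its excess given these observations. If $a-1$ is their table of counts, then the Dirichlet law in Theorem \ref{margins} is the posterior for the uniform prior. For cells of comparable size and $n\ge IK$, a scheme which changes each $n(x,z)$ by the order of its square root, as CR does, has $Q$ of order $IKn/(n+N)$. No such scheme is asymptotically valid unless $N/(IKn)\to\infty$.
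\end{remark}

\subsection{Bootstrap scenarios}
The scheme bootstrap.X keeps $(Y_i,Z_i)$ and draws $X_i^*$ from the empirical law $\hat p(\cdot|Z_i)$. The Conditional Independence Bootstrap (CIB) draws $n$ independent triples from $\hat p(x|z)\hat p(y|z)\hat p(z)$. Both change the margins, so by Theorem \ref{ci} neither is valid for any $n\ge2$. The conjecture in \cite{LKM} concerns non-randomised statistics, and we now prove it in that form.

\begin{proposition}\label{boot}
The following hold for bootstrap.X and for CIB, with $B$ and $k$ fixed.

(i) There is an absolute constant $c>0$ such that, for every positive CI law and all large $n$, some non-randomised statistic satisfies $P(\pi_B\le\alpha)\ge(1+c)\alpha$.

(ii) Let $X,Y,Z$ be independent and uniform, with $I=J=2$ and $K=\lfloor n^{7/4}\rfloor$. For $T=\widehat{CMI}$, the plug-in estimator of $CMI$, we have $P(\pi_B\le\alpha)\to1$.
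\end{proposition}
\begin{proof}
(i) Fix $x,z$. For a suitable $\sigma>0$, the variable $\sqrt n(\hat p(x|z)-p(x|z))/\sigma$ converges in law to $N(0,1)$. Under either scheme $n^*(x,z)$ is binomial with parameters $n^*(z)$ and $\hat p(x|z)$, given the data and the stratum size $n^*(z)$. So the same variable computed from a resample converges, unconditionally, to $N(0,2)$. By \eqref{stat} and Lemma \ref{second}, $\liminf e(P)$ is at least a positive absolute constant. Since $\kappa(P)\to0$, Remark \ref{derand} concludes the proof.

(ii) With probability tending to one no stratum contains three observations. Call a stratum active if it contains two observations which differ both in $X$ and in $Y$. The number $m$ of active strata tends to infinity in probability, and $2n\widehat{CMI}=4m\log2$. Other strata contribute zero in every resample as well, because $X$ or $Y$ is constant on them.

Under bootstrap.X the active strata remain active independently with probability $1/2$. Under CIB an active stratum which receives $j$ points contributes at most $2j\log2$, and nothing if $j=1$. The numbers $j$ are multinomial counts with mean $2$, so by Chebyshev's inequality the total is at most $4m(1-e^{-2}+o_P(1))\log 2$. In both cases $\pi_B=1/(B+1)$ with probability tending to one.
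\end{proof}

\section*{Appendix}
We prove, in this order, Lemmas \ref{second}, \ref{cells} and \ref{suff}, part (iii) of Theorem \ref{main}, and Proposition \ref{hidden}. Letters $x,y$ now denote points of $\Omega$.

\begin{proof}[Proof of Lemma \ref{second}]
We may assume $e=e(P)\le1$. The idea is to perturb the statistic which ignores the data. Put $\xi=V/\alpha$.

\emph{Step 1: test functions.} We claim that there are a finite family $\Phi\subset C_c^\infty(0,2)$ and $c>0$ with the following property. For every $(B,k)$ as in \eqref{level}, some $\phi_+,\phi_-\in\Phi$ satisfy
\begin{equation}\label{signs}
\E[\phi_+(\xi)\phi_+'(\xi)]\ge c,\qquad \E[\phi_-(\xi)\phi_-'(\xi)]\le-c .
\end{equation}
We have $\E\xi=1$ and $\operatorname{Var}\xi\le1/k$. So the weak closure of the set of laws of $\xi$ is compact. It is obtained by adding the laws $\mathrm{Gamma}(k,1)/k$, $k\ge2$, and the point mass at $1$. For the point mass both signs in \eqref{signs} can clearly be attained. Each of the other laws has a smooth density $w$ on $(0,2)$, which increases strictly up to a mode in $(0,1]$ and decreases strictly after it. Here we use \eqref{level}. As $\E[\phi\phi']=-\frac12\int\phi^2w'$, both signs can again be attained. Strict inequalities persist in a weak neighbourhood, and compactness proves the claim.

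\emph{Step 2: perturbation.} Let $|f_1|,|f_2|\le1$ be functions on $\Omega$. Let each of $\phi_1,\phi_2$ be $0$, $\phi(t)$ or $t\phi(t)$ for some $\phi\in\Phi$. There is an absolute $s_0>0$ such that for $|s|\le s_0$ the functions
\[
F_\omega(t)=t+s\sum_{i}f_i(\omega)\phi_i(t),\qquad G_\omega(t)=t+s\sum_{i}Rf_i(\omega)\phi_i(t)
\]
are bijections of $[0,1/\alpha]$ with derivatives at least $1/2$. Take $T(\omega,u)=-F_\omega^{-1}(u/\alpha)$. Given $\omega$, the variables $-T_0$ and $-T_1$ have distribution functions $\alpha F_\omega$ and $\alpha G_\omega$. Thus $\pi=\alpha G_\omega(-T_0)$, and \eqref{beta} gives
\[
e\ge\E F_\omega(G_\omega^{-1}(\xi))-\E\xi=s\sum_i\E\big[(f_i-Rf_i)(\omega)\,\phi_i(G_\omega^{-1}(\xi))\big].
\]
The function $s\mapsto G_\omega^{-1}(\xi)$ has uniformly bounded derivatives of orders one to four. Its derivative at zero is $-\sum_jRf_j(\omega)\phi_j(\xi)$. Averaging the inequalities for $s$ and $-s$ yields
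\[
-s^2\sum_{i,j}m_{ij}D_P(f_i,f_j)\le e+O(s^4),\qquad m_{ij}=\E[\phi_i'(\xi)\phi_j(\xi)] .
\]
Choose $s=s_0e^{1/4}$, or let $s\to0$ if $e=0$. We obtain the one-sided bound
\begin{equation}\label{onesided}
-\sum_{i,j}m_{ij}D_P(f_i,f_j)\lesssim e^{1/2}.
\end{equation}

\emph{Step 3: conclusion.} Take $\phi_1=\phi_\pm$ and $\phi_2=0$. Then \eqref{signs} and \eqref{onesided} give $|D_P(f,f)|\lesssim e^{1/2}$ for all $|f|\le1$. By polarisation, $|D_P(f_1,f_2)+D_P(f_2,f_1)|\lesssim e^{1/2}$. Next take $\phi_1=\phi_+$ and $\phi_2(t)=t\phi_+(t)$. Now \eqref{onesided} reduces to
\[
-(m_{21}-m_{12})D_P(f_2,f_1)\lesssim e^{1/2}.
\]
The coefficient $m_{21}-m_{12}=\E\phi_+(\xi)^2$ is bounded away from zero, by \eqref{signs} and the Cauchy--Schwarz inequality. Replacing $f_2$ by $-f_2$ completes the proof.
\end{proof}

We shall use Grothendieck's inequality in its factorisation form (see \cite[Section 2]{Pisier}). Suppose a real matrix $A$ satisfies $|\sum A(x,y)b(x)a(y)|\le\gamma$ for all $|a|,|b|\le1$. Then there are probability vectors $w,w'$ such that for all $f,g$
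\begin{equation}\label{groth}
\Big|\sum_{x,y}A(x,y)g(x)f(y)\Big|\le2\gamma\Big(\sum_xw(x)g(x)^2\Big)^{1/2}\Big(\sum_yw'(y)f(y)^2\Big)^{1/2}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{cells}]
For $\eps>1$ take $H=\emptyset$. Let $\eps\le1$ and $\gamma=\eps^9$.

\emph{Step 1: a reversible kernel.} Let $\omega\sim\mu$. The law of $(\omega_1^*,\omega_2^*)$ is a symmetric nonnegative definite matrix with marginal $\nu=\mu R$. By \eqref{stat}, $\sum(\nu-\mu)_+\le\gamma/2$. Multiply the $x$th row and the $x$th column by $\min(1,\mu(x)/\nu(x))$, for every $x$ with $\nu(x)>0$. This removes mass at most $\gamma$ and makes the row sums at most $\mu$. Then add mass on the diagonal to make them equal to $\mu$. The resulting matrix $\Lambda$ is nonnegative definite and lies within $\ell^1$-distance $2\gamma$ of the original one.

The kernel $M(x,y)=\Lambda(x,y)/\mu(x)$ on the support of $\mu$ is Markov and self-adjoint, with spectrum in $[0,1]$. For $|a|,|b|\le1$,
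\begin{equation}\label{cut}
|\ip b{Ma}-\ip{Rb}{Ra}|\le2\gamma,\qquad|\ip b{(R-M)a}|\le3\gamma .
\end{equation}
In particular $\E_\mu|Ra-Ma|\le3\gamma$, and so
\[
\ip a{(M-M^2)a}\le2\gamma+\norm{Ra}^2-\norm{Ma}^2\le8\gamma .
\]
As $M-M^2$ is nonnegative definite, also $|\ip b{(M-M^2)a}|\le8\gamma$.

Apply \eqref{groth} to the forms of $R-M$ and $M-M^2$. Let $\Omega_0$ be the set of points of the support of $\mu$ at which all four weights are at most $\eps^{-3}\mu(x)$. Then $\mu(\Omega_0^c)\le4\eps^3$, and for $f,g$ vanishing outside $\Omega_0$
\begin{equation}\label{op}
|\ip g{(R-M)f}|\le6\eps^6\norm f\norm g,\qquad\ip f{(M-M^2)f}\le16\eps^6\norm f^2 .
\end{equation}
Put
\[
\mathcal E(h)=\ip h{h-Mh}=\tfrac12\sum_{x,y}\Lambda(x,y)(h(x)-h(y))^2,\qquad \partial A=\mathcal E(\I_A)=\Lambda(A\times A^c).
\]
The function $\mathcal E^{1/2}$ is a seminorm bounded by $\norm\cdot$. Since $M^2-M^3\le M-M^2$, \eqref{op} implies
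\begin{equation}\label{energy}
\mathcal E(Mf)\le16\eps^6\norm f^2\qquad\text{for $f$ vanishing outside $\Omega_0$}.
\end{equation}
We also need the usual step in the proof of Cheeger's inequality. For $h\ge0$, by Cauchy--Schwarz,
\begin{equation}\label{coarea}
\int_0^\infty\partial\{h>t\}\,2t\,dt=\tfrac12\sum_{x,y}\Lambda(x,y)|h(x)^2-h(y)^2|\le(2\mathcal E(h))^{1/2}\norm h .
\end{equation}

\emph{Step 2: construction of $S$ and $H$.} Start with $E=\Omega_0$. As long as $E$ has a non-empty subset $A$ with $\partial A\le\mu(A)/20$, choose such a subset of the smallest measure, and put $h=M\I_A$. By \eqref{energy} and \eqref{coarea} there is $t\in[1/3,2/3]$ for which $A'=\{h>t\}$ satisfies $\partial A'\le17\eps^3\mu(A)$. On the symmetric difference of $A$ and $A'$ we have $|h-\I_A|\ge1/3$, while $\E_\mu|h-\I_A|=2\partial A\le\mu(A)/10$. So this difference has measure at most $0.3\mu(A)$.

Declare $C=A'\cap E$ a \emph{cell}. Then $0.7\mu(A)\le\mu(C)\le1.3\mu(A)$, and therefore
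\begin{equation}\label{forward}
\Lambda(C\times(E\setminus C))\le\partial A'\le25\eps^3\mu(C).
\end{equation}
Moreover $\mu(C)/2<\mu(A)$, so the minimality of $A$ gives
\begin{equation}\label{expand}
\partial F\ge\mu(F)/20\qquad\text{for all }F\subset C\text{ with }\mu(F)\le\mu(C)/2 .
\end{equation}
Remove $C$ from $E$ and repeat.

When the procedure stops, summing \eqref{forward} shows that the remaining set satisfies $\partial E\le\mu(\Omega_0^c)+25\eps^3$. By the stopping rule, $\mu(E)\le20\,\partial E\lesssim\eps^3$. In the same way
\[
\sum_C\partial C\le\mu(\Omega_0^c)+50\eps^3\lesssim\eps^3 .
\]
Let the classes of $S$ be the cells and the complement of their union. Let $H$ consist of the points $x$ which lie in a cell $C$ such that
\begin{equation}\label{H}
\partial C\le\eps^2\mu(C)\qquad\text{and}\qquad M(x,C^c)\le\eps^2 .
\end{equation}
By Markov's inequality $\mu(H^c)\lesssim\eps$, and hence $\nu(H^c)\lesssim\eps$. In the second bound of \eqref{cut} let $a=b$ take independent random signs on the classes, and average. This shows that the probabilities of changing the class under $R$ and under $M$ differ by at most $3\gamma$. The latter is $\lesssim\eps^3$, which proves (a).

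\emph{Step 3: proof of (b).} First let $f\ne0$ vanish outside $H\cap C$ for one cell $C$, and put $v=Mf$. By Jensen's inequality, reversibility and \eqref{H},
\[
\norm{v\I_{C^c}}^2\le\sum_x\mu(x)f(x)^2M(x,C^c)\le\eps^2\norm f^2 .
\]
Let $m$ be a median of $v$ under $\mu(\cdot\mid C)$, so that $m^2\mu(C)\le2\norm f^2$. Put $h=(v-m)\I_C=v-v\I_{C^c}-m\I_C$. By \eqref{energy} and \eqref{H},
\[
\mathcal E(h)^{1/2}\le4\eps^3\norm f+\eps\norm f+|m|(\partial C)^{1/2}\lesssim\eps\norm f .
\]
The positive and negative parts $h_\pm$ satisfy $\mathcal E(h_\pm)\le\mathcal E(h)$, and \eqref{expand} applies to the sets $\{h_\pm>t\}$, $t\ge0$. So \eqref{coarea} gives $\norm{h_\pm}^2/20\le(2\mathcal E(h))^{1/2}\norm{h_\pm}$, whence $\norm h\lesssim\eps\norm f$.

Thus $v\I_C$ is within $O(\eps)\norm f$ of a multiple of $\I_C$, and so of its projection $\Pi(v\I_C)$. By \eqref{H},
\[
|\ip{\I_C}{v-f}|=\Big|\sum_x\mu(x)f(x)M(x,C^c)\Big|\le\eps^2\mu(C)^{1/2}\norm f ,
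\]
that is, $\norm{\Pi(v\I_C)-\Pi f}\le\eps^2\norm f$. We conclude that
\begin{equation}\label{block}
\norm{\I_CMf-\Pi f}\lesssim\eps\norm f .
\end{equation}

Now let $f,g$ be arbitrary functions vanishing outside $H$. By Cauchy--Schwarz and \eqref{H}, pairs of points from different cells contribute at most $\eps^2\norm f\norm g$ in absolute value to $\ip g{Mf}$. By \eqref{block} the remaining pairs give $\ip g{\Pi f}$, up to an error $\lesssim\eps\sum_C\norm{f\I_C}\norm{g\I_C}\le\eps\norm f\norm g$. Together with \eqref{op} this proves (b).

\emph{Step 4: proof of (c).} Let $|f|\le1$. For a cell $C$ apply (b) to $f\I_{H\cap C}$ and to a suitable sign function on $H\cap C$. This gives
\[
\sum_{x\in H\cap C}\mu(x)\big|(R-\Pi)(f\I_{H\cap C})(x)\big|\lesssim\eps\mu(C).
\]
Since $dP/d\mu$ is constant on $C$, the same holds with $P(x)$ and $P(C)$ in place of $\mu(x)$ and $\mu(C)$. Sum over the cells. Replacing $f\I_{H\cap C}$ by $f$ costs at most $r(P)$ in the term with $R$. In the term with $\Pi$ it costs at most $\E_P\Pi\I_{H^c}=P(H^c)\le r(P)$. Points outside $H$ contribute at most $2r(P)$.
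\end{proof}

\begin{proof}[Proof of Lemma \ref{suff}]
Put $\beta=\eps+\eps_1+r(P)$. We may assume $\beta\le1$. Let $L=dP/d\mu$ and $f=\sqrt L\,\I_H$, so that $\norm f\le1$. We have the identity
\begin{equation}\label{change}
\ip f{Rf}=\E_P\Big[\sqrt{L(\omega^*)/L(\omega)}\ \I(\omega\in H,\ \omega^*\in H)\Big].
\end{equation}
We bound its right-hand side from below using the structure of $R$ under $P$. Then we bound its left-hand side from above using the structure of $R$ under $\mu$.

Apply Lemma \ref{cells} to $P$ and $\eps_1$. Denote the resulting statistic by $S_1$, and put $\Pi_1=\E_P(\cdot\mid S_1)$. Let $m>0$ be a conditional median of $L$ given $S_1$ under $P$, and let $\tau=\beta^{-1/3}\ge1$. Define
\[
a=\min\big(\sqrt{L/m},\tau\big),\qquad b=\min\big(\sqrt{m/L},\tau\big)
\]
on the support of $P$, and $a=b=0$ elsewhere. If $S_1(\omega^*)=S_1(\omega)$, then $b(\omega)a(\omega^*)\le\sqrt{L(\omega^*)/L(\omega)}$. Hence \eqref{change}, and parts (a) and (c) of Lemma \ref{cells} for $P$, give
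\[
\ip f{Rf}\ge\E_P[b\,Ra]-O(\tau^2\beta)\ge\E_P[\Pi_1b\,\Pi_1a]-O(\tau^2\beta).
\]

Consider a class of $S_1$ of positive probability. By the choice of $m$, both $\Pi_1a$ and $\Pi_1b$ are at least $1/2$ on it. If $a=\tau$ with conditional probability at least $2/\tau$, then $\Pi_1a\ge2$ and $\Pi_1a\,\Pi_1b\ge1$. The same is true for $b$. Otherwise $ab=1$ with conditional probability at least $1-4/\tau$, and
\[
\Pi_1a\,\Pi_1b\ge(\Pi_1\sqrt{ab})^2\ge1-8/\tau .
\]
So $\ip f{Rf}\ge1-O(\beta^{1/3})$.

Part (b) of Lemma \ref{cells} for $\mu$ now yields $\norm{\Pi f}^2\ge1-O(\beta^{1/3})$. The law $PR_0$ has density $\Pi L$ with respect to $\mu$, and $0\le\Pi f\le\Pi\sqrt L\le\sqrt{\Pi L}$. The Hellinger affinity of $P$ and $PR_0$ is therefore
\[
\rho=\E_\mu\big[\sqrt L\sqrt{\Pi L}\big]=\E_\mu\big[\Pi\sqrt L\cdot\sqrt{\Pi L}\big]\ge\norm{\Pi f}^2\ge1-O(\beta^{1/3}).
\]
It remains to use $\TV(P,PR_0)\le\sqrt{2(1-\rho)}$.
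\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (iii)]
Write $\Delta=\Delta(P)$. Breaking ties at random does not increase $\pi_B$, so we may assume throughout that $T(x,U_0)$ has no atoms for any $x$. The first and third terms of \eqref{Delta} give
\begin{equation}\label{condexp}
\E_P|Rf-\E_P(f\mid S)|\le2\Delta,\qquad|f|\le1 .
\end{equation}
Let $\ell(x,u)=P(T_0\ge T(x,u)\mid S(\omega)=S(x))$, and put $\ell=1$ on classes of probability zero. Then $\pi_S=\ell(\omega,U_0)$ is uniform given $S$. Hence the functions $f_v(x)=P(\ell(x,U_0)\le v)$ satisfy $\E_P(f_v\mid S)=v$ for $v\in[0,1]$. Put
\[
\zeta(\omega)=\sup_{v\in[0,1]}|Rf_v(\omega)-v|+R(\omega,\{S\ne S(\omega)\}).
\]
Apply \eqref{condexp} at $v=0,1/j,\ldots,1$ and use monotonicity in $v$. This gives $\E_P\zeta\le2(j+1)\Delta+1/j+\Delta$ for every $j\ge1$, so that $\E_P\zeta\lesssim\Delta^{1/2}$.

Suppose that $\omega_1^*$ lies in the class of $\omega$. Then $\ell(\omega_1^*,U_1)<\pi_S$ implies $T_1\ge T_0$, which in turn implies $\ell(\omega_1^*,U_1)\le\pi_S$. Therefore $|\pi-\pi_S|\le\zeta$, which proves the second assertion. By \eqref{beta}, for every $t>0$,
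\[
P(\pi_B\le\alpha)\le P(\pi_S<V+t)+P(\zeta>t)\le\alpha+t+\E_P\zeta/t .
\]
Optimising over $t$ proves the first assertion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{hidden}]
Now let $\pi=P(T_1\ge T_0\mid\omega,\Theta,U_0)$. Letting $B\to\infty$ gives $P(\pi<v)\le v$ for all $v$. If $T(x,U_0)$ has no atoms for any $x$, we can apply this also to $-T$ and conclude that $\pi$ is uniform.

Let $|a|,|b|\le1$ and $\phi,\psi\in C_c^\infty(0,1)$, with $|\phi'|\le1/2$ and $\phi=1/10$ on $[1/4,3/4]$. For small $s$ let $-T(\omega,U_0)$ have, given $\omega$, the distribution function
\[
t+a(\omega)\phi(t)+sb(\omega)\psi(t),\qquad t\in[0,1].
\]
Write $\Theta a=\int a\,d\Theta$. Let $t_s$ be the median of $-T_1$ given $\Theta$. It tends uniformly to $1/2-\Theta a/10$ as $s\to0$. As in the proof of Lemma \ref{second},
\[
0=P(\pi<1/2)-1/2=\tfrac1{10}\E[a(\omega)-\Theta a]+s\,\E[(b(\omega)-\Theta b)\psi(t_s)].
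\]
Taking $s=0$ shows that the first term vanishes. Dividing by $s$ and letting $s\to0$ we get
\[
\E[(b(\omega)-\Theta b)\,\psi(1/2-\Theta a/10)]=0 .
\]
Since $\psi$ is arbitrary and $a$ can be rescaled, $\E[(b(\omega)-\Theta b)\exp(\mathrm i\Theta a)]=0$ for every bounded $a$. The functions $\exp(\mathrm i\Theta a)$ are closed under products and conjugation, and they generate $\sigma(\Theta)$. By the monotone class theorem, $\E(b(\omega)\mid\Theta)=\Theta b$.
\end{proof}

\end{document}
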